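# THE MULTI-TERMINAL VERTEX SEPARATOR POLYTOPE: AN EXTENSION COMPLEXITY DICHOTOMY FOR MINOR-CLOSED CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G=(V\cup T,E)$ be a graph with terminal set $T$, and let $P(G,T)$ be the convex hull of the subsets of $V$ that meet every path between two terminals. We determine the classes of pairs $(G,T)$, closed under deletion and contraction, on which $P(G,T)$ has an extended formulation of polynomial size. There are exactly two obstructions: the planar graphs with arbitrary terminals, and the graphs with three terminals that become planar when two of the terminals are removed. If a class omits a member of each family, we construct a formulation of polynomial size. The exponent depends on the class, and the number of terminals need not be bounded. Otherwise the worst-case extension complexity is $2^{\Omega(n^{1/4})}$, and the problem with weights given in binary is NP-hard. The polyhedral statements need no complexity assumption, and they also hold for the multiway cut polyhedron.

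Keywords: Polyhedral approach, Extended formulation, Vertex separator problem, Multiway cut, Graph minors.

## 1 INTRODUCTION

A *terminal graph* $(G,T)$ is a simple graph $G=(V\cup T,E)$ whose vertices in $T$ are called *terminals*. A *separator* is a subset of $V$ that meets every path between two terminals. The multi-terminal vertex separator problem (MTVSP), also called node multiway cut, asks for a separator of minimum weight. Let $P(G,T)$ be the convex hull of the incidence vectors of the separators. A *multiway cut* is a set of edges with the same property, and $M(G,T)$ denotes the dominant of the convex hull of the multiway cuts.

Cornaz, Magnouche, Mahjoub and Martin [6] found several families of facets of $P(G,T)$ and used them in a Branch-and-Cut algorithm. The goal behind such a study is an exact linear description, which has been reached only in special cases. Jost and Naves [16] characterized the terminal graphs for which the path inequalities suffice. Two further classes and a composition along cut vertices are treated in [18]. The polyhedron $M(G,T)$ was studied in [3].

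More is known about algorithms, mainly for the edge problem. It is NP-hard for three terminals, and on planar graphs with many terminals [8]. It is polynomial for a fixed number of terminals on the plane or on a fixed surface [4, 8, 17], and on graphs close to planar [15]. It is also polynomial on planar graphs whose terminals lie on a fixed number of faces [2, 20], and when $G-T$ is a forest [11]. A polynomial algorithm does not in general give a small linear description [23].

The *extension complexity* of a polyhedron is the least number of inequalities in a linear system that projects onto it. A *minor* of a terminal graph is obtained by deleting vertices, deleting edges, and contracting edges with at most one terminal end. A contracted vertex is a terminal if one of the two ends was. Turning a terminal into an ordinary vertex is not one of the operations, so a minor-closed class need not be closed under it. A *two-apex triple* is a terminal graph with $T=\{a,b,t\}$ such that $G-a-b$ is planar.

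**Theorem 1:** Let $\mathcal C$ be a minor-closed class of terminal graphs, and let $n=|V\cup T|$.

- (i) Suppose that $\mathcal C$ omits some planar terminal graph and some two-apex triple. Then $P(G,T)$ and $M(G,T)$ have extended formulations of size $n^{O(1)}$ on $\mathcal C$, which can be constructed in polynomial time. The exponents depend on $\mathcal C$.
- (ii) Otherwise, both polyhedra have worst-case extension complexity $2^{\Omega(n^{1/4})}$ on $\mathcal C$, and both problems are NP-hard on $\mathcal C$ for weights given in binary.

Part (i) covers, for instance, a fixed number of terminals in a planar graph with one added vertex. It also covers any number of terminals attached in any way to a fixed number of faces of a graph on a fixed surface. We know of no earlier exact formulation of polynomial size for $P(G,T)$, even for all planar graphs with three terminals.

The proof of (i) has three steps. We first find a separator that is not spread over any large grid minor of $G-T$. Away from it, all terminals can be treated as one vertex, and this leads to a decomposition into pieces that nearly embed in surfaces. On each piece we then describe a solution by the interfaces between its regions. The interfaces may overlap, so a region may cover a vertex several times, or a negative number of times. Finally, a flow argument shows that it suffices to forbid such coverings on average, which is a linear condition.

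Several ideas come from earlier work. Interfaces of small treewidth appear in [4, 17]. Dropping the bounds on integer variables and using homology is the approach of [5, 12] to stable sets. Proposition 11 uses the isolation argument of [8]. The sets called thin below are the sets of bounded bidimensionality, see [14].

Section 2 proves the lower bounds. Section 3 decomposes the graphs of part (i). Section 4 gives the formulation, and Section 5 proves that it is exact. Section 6 gives the algorithm and some consequences.

We write $F=G-T$, and $N(X)$ for the set of vertices outside $X$ with a neighbour in $X$. All weights are nonnegative. A *mixed separator* is a subset of $V\cup E$ that meets every path between two terminals, and $D(G,T)$ is the dominant of the convex hull of these sets. Then $M(G,T)$ is the face $x_V=0$ of $D(G,T)$. Since supersets of separators are separators, $P(G,T)$ is the face $x_E=0$ intersected with the unit cube.

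A *labelling* is a map $\sigma:V\cup T\to T\cup\{*\}$ that fixes every terminal. It *deletes* a vertex labelled $*$, and it deletes an edge whose ends have distinct labels in $T$. Its *cost* is the total weight deleted. The deleted set is a mixed separator, and every mixed separator contains such a set. Hence the least cost of a labelling is $\min\{wx:x\in D(G,T)\}$.

For a node $\tau$ of a rooted tree decomposition, $\beta_\tau$ is its bag. Its *adhesion set* $K_\tau$ is the intersection of $\beta_\tau$ with the parent bag, and is empty at the root. The set $I_\tau$ is the union of the bags at or below $\tau$, minus $K_\tau$.

## 2 COMPLEXITY ANALYSIS

As in [6], the reduction is from vertex cover. In this section labellings do not use $*$.

A *block* is a weighted set of edges, and it is *tight* when it has the least cost indicated below. A *switch* between terminals $s$ and $s'$ is a vertex $u$ with a *choice block*, formed by the edges $us$ and $us'$ of weight 1. This block costs 1 if $\sigma(u)\in\{s,s'\}$, and 2 otherwise.

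Let $v$ be a second switch, between $s$ and $s''$, and assume that both choice blocks are tight. We use two further blocks.

- *Equality.* If $s'\ne s''$, take $uv$ with weight 2 and $us',vs''$ with weight 1. The cost is 2 if both or neither of $u,v$ have label $s$, and 3 otherwise. If $s'=s''$, take only $uv$ with weight 1. The corresponding costs are then 0 and 1.
- *Implication*, for $s'\ne s''$. Take $uv$ and $us'$ with weight 1. The cost is 2 if $\sigma(u)=s\ne\sigma(v)$, and 1 otherwise.

**Proposition 1:** Let $B$ be a connected planar graph with at least one edge. One can construct in polynomial time a planar terminal graph and a two-apex triple, each with $O(|V(B)|)$ vertices and positive integer edge weights, such that the optimal face of $M(G,T)$ has the vertex cover polytope of $B$ as a coordinate projection.

**Proof.** *The planar graph.* Replace each edge $xy$ of $B$ by a path $s_0=x,s_1,\dots,s_9=y$, and make all these vertices terminals. Replace each edge $s_{i-1}s_i$ by a switch $u_i$ between its ends. Put an equality block on $u_i,u_{i+1}$ for $i\le7$, and an implication block from $u_8$ to $u_9$. List the switches at each vertex of $B$ in their order around it, and put an equality block on consecutive switches of the list. The resulting graph is planar.

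Suppose that all blocks are tight. Call $x\in V(B)$ *selected* if its switches take their terminal $x$. On the path from $x$ to $y$, the switches $u_1,\dots,u_8$ take their terminals of even index if $x$ is selected, and those of odd index otherwise. The implication block then says that $x$ and $y$ are not both selected. Conversely, every stable set of $B$ gives a labelling with all blocks tight.

These labellings are therefore the optimal ones. Keeping, for each $x$, the coordinate of one edge from $x$ to a switch gives the required projection.

*The triple.* On every path, identify $s_i$ with $a$ if $i\equiv0\pmod 3$, and with $b$ if $i\equiv1\pmod 3$. Put a new vertex in each face of $B$. One of them is the terminal $t$, and the others are nonterminals.

Initially only the face of $t$ is *reached*. Process the edges of $B$ one at a time, always taking an edge incident with a reached face, and identify its vertices $s_2,s_5,s_8$ with the vertex of that face. If its other face is not yet reached, declare it reached and join its vertex to $u_2,u_3,u_5,u_6$ by edges of weight 1. These four edges form a *relay block*. Choose the form of each equality block as if all face vertices were $t$.

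After deleting $a$ and $b$, the switches form a path along each edge of $B$ and a path around each vertex. Every other edge goes from a switch to the vertex of an incident face. So $G-a-b$ is planar.

Order the blocks by the processing order of the edges. For each edge, put the choice blocks first and the relay block last. Put the equality blocks around the vertices of $B$ at the very end. Each block has total weight at most 4. Scale the blocks by decreasing powers of 5 and add their weights. Their costs are then minimized lexicographically.

Consider an edge whose previously reached face vertex has label $t$. Its choice, equality and implication blocks behave as before. When they are tight, $(u_2,u_3,u_5,u_6)$ has labels $(t,t,b,a)$ or $(b,a,t,t)$. The relay block then costs 2 if the new face vertex has label $t$, and 3 otherwise. Every stable set gives a labelling that attains all these successive minima. By induction, optimal labellings give label $t$ to all face vertices, and we conclude as before. ■

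**Proof of Theorem 1(ii).** The class contains all planar terminal graphs or all two-apex triples. There are planar graphs on $O(n)$ vertices whose stable set polytopes have extension complexity $2^{\Omega(n^{1/4})}$ [1], and they can be made connected by adding vertices. Taking faces and affine images does not increase extension complexity, so Proposition 1 gives the bound for $M(G,T)$.

Planar vertex cover is NP-hard [13]. To reduce from it, multiply the weights by $|V(B)|+1$ and add 1 on the retained coordinates.

For $P(G,T)$, subdivide every edge, which preserves both families. Then pass to the face on which the old vertices are not used or, for NP-hardness, give them prohibitive weights. ■

## 3 GRAPH DECOMPOSITION

Let $A_q$ be the $q\times q$ grid with two added vertices, each adjacent to the whole grid. We use two terminal graphs:

- $O^1_q$ is the $q\times q$ grid with a separate pendant terminal at each vertex.
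- $O^2_q$ is $A_q$ with the two added vertices as terminals, and a third terminal pendant at a corner.

Every plane graph is a minor of a grid, and a prescribed vertex of its outer face can be placed at a corner. So every planar terminal graph is a minor of some $O^1_q$, and every two-apex triple is a minor of some $O^2_q$.

From now on, $q\geq 2$ is fixed and $(G,T)$ has neither $O^1_q$ nor $O^2_q$ as a minor. *Bounded* means bounded in terms of $q$, and *large* means larger than a suitable function of the parameters already fixed.

### 3.1 Reduced graphs

Call $(G,T)$ *reduced* if no edge joins two terminals and $|N(C)|\ge3$ for every nonempty $C\subseteq V$.

**Proposition 2:** It suffices to construct a formulation of polynomial size for $D(G,T)$ when $(G,T)$ is reduced.

**Proof.** While a nonempty connected set $C\subseteq V$ has at most two neighbours, delete it, and join its neighbours if there are two. The result is a minor $(G',T)$. Each component of $G-V(G')$ has at most two neighbours, and if it has two, they are adjacent in $G'$.

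For $e=uv\in E(G')$, let $\mathcal P_e$ be the set of $u$–$v$ paths of $G$ with no internal vertex in $G'$. Paths belonging to different $e$ share no edge or internal vertex. Write $x(P)$ for the sum of $x$ over the edges and internal vertices of $P$. We claim that $x\ge0$ lies in $D(G,T)$ if and only if some $x'\in D(G',T)$ agrees with $x$ on the nonterminals of $G'$ and satisfies $x'_e\le x(P)$ for all $e$ and all $P\in\mathcal P_e$.

($\Rightarrow$) Given a mixed separator of $G$, keep its vertices in $G'$, and take each $e$ for which it meets all of $\mathcal P_e$. This is a mixed separator of $G'$. Convexity and monotonicity give the general case.

($\Leftarrow$) Given $w\ge0$, give each $e$ the least weight of a set of edges and internal vertices meeting all of $\mathcal P_e$. By the max-flow min-cut theorem, $wx$ is at least the weight of $x'$. Every mixed separator of $G'$ gives one of $G$ of the same weight. So $wx\ge\min\{wz:z\in D(G,T)\}$ for all $w\geq0$.

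The path conditions have a formulation of polynomial size by shortest-path potentials. Finally, an edge $e$ between two terminals contributes only $x'_e\ge1$ and can be removed. ■

We assume below that $(G,T)$ is reduced and $V\neq\emptyset$, so $|T|\ge3$.

### 3.2 Known results

**Theorem A** (Dvořák and Thomas [9, Theorem 12], applied to $A_m$)**:** For each $m$ there is $\kappa$ with the following property. Every graph with no $A_m$ minor has a tree decomposition in which each bag is the vertex set of a graph, called a *piece*. The piece contains the subgraph induced by the bag, and its intersections with neighbouring bags are cliques. After the removal of at most $\kappa$ *apices*, each piece is the union of a graph $G_0$ and at most $\kappa$ disjoint graphs called *vortices*, such that:

- $G_0$ is embedded in a surface of Euler genus at most $\kappa$, and each of its triangles bounds a face that is a disc.
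- Each vortex meets $G_0$ in its *boundary vertices* $u_1,\dots,u_r$. These lie in order on the boundary of a disc that is otherwise disjoint from $G_0$. The discs of different vortices are disjoint.
- Each vortex has a path decomposition $B_1,\dots,B_r$ with $u_i\in B_i$ and $|B_i|\le\kappa$.
- At most one apex, called *major*, has a neighbour that is neither an apex nor in a vortex.

As noted in [9], this decomposition can be found in polynomial time. The cliques of a piece, and hence the adhesion sets, have size bounded in terms of $m$.

**Theorem B** (Cygan et al. [7])**:** For each $d$ there is $d'$ such that every connected graph has a rooted tree decomposition, computable in polynomial time, with the following properties.

- For every non-root node $\tau$, the set $I_\tau$ is connected, $N(I_\tau)=K_\tau$ and $|K_\tau|\le d$.
- For every bag and every separation of order at most $d$, one side contains at most $d'$ vertices of the bag.

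**Theorem C** (Eppstein [10])**:** The treewidth of a connected graph is bounded in terms of its Euler genus and diameter.

We apply Theorem C, component by component, to graphs whose vertices all lie at bounded distance from a set of bounded size.

To *cap* a vortex is to draw in its disc a new vertex joined to all the $u_i$, together with the edges $u_iu_{i+1}$. Each consecutive pair then forms a triangular face with the new vertex. Parallel edges are allowed here.

### 3.3 Grids

A *grid in $F$* means a minor model of a square grid, with branch sets $S_p\subseteq V$. To *coarsen* it is to cut it into rectangles by horizontal and vertical lines and to merge the branch sets in each rectangle.

**Proposition 3:** Let $r\ge2$, and colour the vertices of a grid of side at least $r^{r^2+1}$. It can be cut into $r\times r$ rectangles so that either one colour occurs in every rectangle, or the rectangles have representatives of pairwise distinct colours.

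**Proof.** Take $r\times r$ squares of side $r^{r^2}$. If each contains at least $r^2$ colours, choose the representatives greedily. Otherwise, take a square with fewer colours and cut it into $r\times r$ equal squares. If one of these misses a colour of the current square, continue inside it. The number of colours decreases at each step, so we reach a square all of whose subsquares share a colour. Extend the cutting lines to the whole grid. ■

With only two colours, the first outcome always holds.

**Proposition 4:** For large $m$, the graph $G$ has no model of $A_m$ whose grid lies in $F$ and whose two other branch sets contain at most one terminal each.

**Proof.** Suppose it has one. Call the two other branch sets $X_1,X_2$, and let those containing a terminal be the $X_i$ with $i\le j$, where $j\in\{0,1,2\}$. Let $W$ be the union of all branch sets without a terminal. We first show that, after changing the model and coarsening its grid, there is a *spare set*. This is a connected set with exactly one terminal, disjoint from the model and adjacent to $W$.

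For $i\le j$, choose in $X_i$ a neighbour of each $S_p$, and let $U_i$ be the set of chosen vertices. Consider connected sets $Y_i$ with $U_i\subseteq Y_i\subseteq X_i$, and put $Y=W\cup\bigcup_{i\le j}Y_i$. We require $j$ disjoint $T$–$Y$ paths, the $i$-th ending at a vertex $c_i\in Y_i$. The sets $Y_i=X_i$ qualify. Choose the $Y_i$ with least total size. If $Y_i$ contains a terminal, we take it as $c_i$.

Since $(G,T)$ is reduced, Menger's theorem gives $j+1$ disjoint $T$–$Y$ paths. By its augmenting form [21], their ends can be taken to be $c_1,\dots,c_j$ and one further vertex $c$.

If $c\in W$, replace each $X_i$ with $i\le j$ by $Y_i$ together with its path. The last path, without $c$, is spare.

Otherwise, say $c\in Y_1$. Suppose that a vertex $z$ separates $\{c_1,c\}$ from $U_1$ in $G[Y_1]$. Keep only $z$ and the components of $G[Y_1]-z$ that meet $U_1$, and extend the first path to $z$. This makes $Y_1$ smaller, a contradiction. So $G[Y_1]$ has two disjoint paths from $\{c_1,c\}$ to $U_1$.

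Extend these two paths to a partition of $Y_1$ into two connected sets, and add the paths from $T$ as before. By Proposition 3 with two colours, one of the two sets is adjacent to all branch sets of a large coarsened grid. It replaces $X_1$, and the other set is spare.

If $j<2$, merge the spare set into an $X_i$ without a terminal, through one set $S_p$ if necessary, and pass to a subgrid avoiding $p$. This increases $j$, and we repeat. If $j=2$, the spare set is adjacent to some $S_p$. A subgrid with corner $p$ then gives $O^2_q$, a contradiction. ■

A set $Z\subseteq V$ is *$r$-thin* if no $r\times r$ grid in $F$ has all its branch sets meeting $Z$. For disjoint $T_1,T_2\subseteq T$, let $H(Z,T_1,T_2)$ be obtained from $F$ by adding two adjacent vertices $o_1,o_2$ and joining $o_i$ to $Z\cup N(T_i)$.

**Proposition 5:** If $Z$ is $r$-thin, then $H(Z,T_1,T_2)$ has no $A_m$ minor, for some $m$ depending only on $q$ and $r$.

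**Proof.** Take a model of a large $A_m$, and pass to a subgrid avoiding $o_1,o_2$. Let $X$ be a non-grid branch set that contains $o_1$ or $o_2$, and replace each $o_i\in X$ by $T_i$. The resulting set splits into connected parts of $G$, each containing either exactly one terminal, or no terminal and a vertex of $Z$.

Each $S_p$ is adjacent to a part or meets $Z$. Colour $p$ by such a part in the first case, and by a colour of its own in the second. Apply Proposition 3.

Suppose we obtain distinct representatives. Merge each representing part without a terminal into its rectangle. Now every branch set meets $Z$ or is adjacent to its own part with a terminal. Proposition 3, with these two types as colours, contradicts thinness or gives $O^1_q$.

So one part is adjacent to all branch sets of a large coarsened grid, and it can replace $X$. Treating both non-grid branch sets in this way contradicts Proposition 4. ■

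### 3.4 A thin separator

The empty set is 1-thin, so Theorem A applies to all the graphs $H(\emptyset,\{t\},\{t'\})$. Let $d\ge1$ bound the size of their adhesion sets. Apply Theorem B with this $d$ to each component of $F$, and fix a large $g>d$. A terminal $t$ *dominates* a node $\tau$ if some $g\times g$ grid in $F$ has all its branch sets meeting both $\beta_\tau$ and $N(t)$.

**Proposition 6:** No node is dominated by two terminals.

**Proof.** Suppose $t\neq t'$ dominate $\tau$, and decompose $H(\emptyset,\{t\},\{t'\})$ by Theorem A. Direct each edge of the tree away from a side with at most $d'$ vertices of $\beta_\tau$, and let $\nu$ be a sink. We show that $o_1$ is the major apex of the piece at $\nu$. By symmetry so is $o_2$, which is a contradiction.

Coarsen the grid for $t$ so that every branch set has more than $d'$ vertices of $\beta_\tau$. Every branch set then meets the bag of $\nu$. This bag contains $o_1$, since otherwise a single adhesion set would meet all branch sets. As adhesion sets are cliques, the traces of the branch sets on the bag form a grid in the piece, and all are adjacent to $o_1$. Pass to a large subgrid avoiding the apices.

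Suppose $o_1$ is not the major apex. Then each branch set meets a vortex or is adjacent to $o_1$ in $G_0$. Let $Y$ consist of the boundary vertices, and of $o_1$ if it lies in $G_0$. In $G_0-Y$, delete the vertices outside the grid and contract the edges inside branch sets. Each remaining vertex of $G_0-Y$ now has a neighbour in $Y$.

After capping the vortices, the embedded graph has bounded treewidth by Theorem C. Replacing each $u_i$ by $B_i$ in its bags shows that its union with the vortices also has bounded treewidth [9, Lemma 10]. But this union contains a large grid minor, a contradiction. ■

**Theorem 2:** Let $(G,T)$ be reduced, with no $O^1_q$ or $O^2_q$ minor. There are an $r$-thin set $Z\subseteq V$, with $r$ bounded, and a map $\ell:V\cup T\to T$ fixing $T$, such that $\ell(u)=\ell(v)$ for every edge $uv$ of $G-Z$.

**Proof.** Define $\ell$ first on the nodes, from the roots downwards. A dominated node receives its dominating terminal. Any other node receives the value of its parent, or an arbitrary terminal if it is a root. A vertex $v\in V$ receives the value of the highest node whose bag contains it. Let $Z$ consist of:

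- the vertices $v$ adjacent to a terminal other than $\ell(v)$;
- the sets $K_\nu$ for the nodes $\nu$ whose value differs from that of their parent.

If $uv$ is an edge of $F$, one of its ends lies in every adhesion set between the highest nodes of $u$ and $v$. So the condition on edges holds. Suppose now that all branch sets of a large grid in $F$ meet $Z$.

*Locating the grid.* In a separation of order at most $d$, the rows and columns that avoid the common vertices have a connected union. Hence one side meets at most $d^2$ branch sets. Direct each tree edge away from such a side, and let $\tau$ be a sink.

After coarsening by squares of side $d+1$, every branch set meets $\beta_\tau$. After passing to a subgrid, all branch sets lie in $I_\tau$. For each child $\nu$ of $\tau$, the set $I_\nu\cup K_\nu$ meets at most $d^2$ of them. Put $t=\ell(\tau)$, and choose $z_p\in S_p\cap Z$ for each $p$.

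*Reaching other terminals.* If $z_p\in N(T\setminus\{t\})$, put $C_p=\{z_p\}$ and $\Theta_p=\{p\}$.

Otherwise, the definition of $Z$ gives a child $\nu$ of $\tau$ such that $z_p\in I_\nu\cup K_\nu$ and some node at or below $\nu$ has a value different from $t$. A highest such node is dominated by a terminal $t'\ne t$. Some branch set of its grid avoids $K_\nu$ and hence lies in $I_\nu$. Thus $I_\nu$ meets $N(t')$. Put $C_p=I_\nu\cup\{z_p\}$, and let $\Theta_p$ index the branch sets that meet $I_\nu\cup K_\nu$.

In both cases $C_p$ is connected, it meets $S_p$ and $N(T\setminus\{t\})$, and $|\Theta_p|\le d^2$.

*Building a new grid.* Take $j\times j$ squares of side greater than $j^4d^2$, with $j$ large. Choose a position $p$ in each square, uniformly and independently. Call the row of $p$ within its square the *segment* of $p$. By the union bound, there is a choice in which no chosen $\Theta_p$ meets the segment of another chosen position. The chosen sets $C_p$ are then disjoint.

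In each horizontal band of squares choose a row, and in each vertical band a column, that avoids all chosen $\Theta_p$. In each square, unite $C_p$ with the branch sets on the chosen row, the chosen column and the segment of $p$. This gives a $j\times j$ grid whose branch sets all meet $\beta_\tau$ and $N(T\setminus\{t\})$.

Colour each branch set by an adjacent terminal other than $t$. Proposition 3 gives either $O^1_q$ or a terminal other than $\ell(\tau)$ that dominates $\tau$. The first is excluded by hypothesis, and the second by Proposition 6 and the definition of $\ell$. ■

## 4 FORMULATION

Take $Z$ and $\ell$ from Theorem 2. By Proposition 5, Theorem A applies to $H(Z,T,\emptyset)$. From now on we use this decomposition, rooted at a bag containing $o_1$ and $o_2$. For the purpose of labellings, $o_1$, $o_2$ and all vertices added below are isolated nonterminals of weight zero. By the choice of the root, for a non-root node $\tau$,

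$$I_\tau\cap N(T)\ne\emptyset\ \Rightarrow\ o_1\in K_\tau,\qquad I_\tau\cap Z\ne\emptyset\ \Rightarrow\ o_2\in K_\tau.\tag{1}$$

The *items* of a node $\tau$ are the following. Each has a *support*, which is a clique of the piece.

- Each vertex $v\in\beta_\tau\setminus K_\tau$, with support $\{v\}$.
- Each edge of $G$ from $\beta_\tau\setminus K_\tau$ to $\beta_\tau\cup T$. Its support is its set of ends, with a terminal end replaced by $o_1$.
- Each child $\nu$, with support $K_\nu$.

Every element of $V\cup E$ is an item of exactly one node. Let $\operatorname{opt}_\tau(\rho)$ be the least cost, on $I_\tau$ and the edges with an end in $I_\tau$, of a labelling equal to $\rho$ on $K_\tau$. Under a labelling $\sigma$, let a child $\nu$ cost $\operatorname{opt}_\nu(\sigma|_{K_\nu})$. Then $\operatorname{opt}_\tau(\rho)$ is the least total cost of the items of $\tau$ over all extensions of $\rho$.

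### 4.1 Triangulating a piece

Fix $\tau$. If $G_0$ has at most four vertices, the piece has bounded size. We then make all its vertices apices, none of them major, and use the sphere as its surface. Otherwise $G_0$ contains no $K_4$, because the four faces of a $K_4$ would cover the surface.

For a vortex vertex $v$, let $i(v)$ be the first index of a bag $B_i$ containing $v$. For a boundary vertex $u_i$ put
$$X_{u_i}=\bigcup_{v\in B_i}B_{i(v)},$$
and for every other vertex $u$ put $X_u=\{u\}$. The sets $X_{u_i}$ have bounded size, and each vortex vertex occurs in an interval of them. If $uv$ is a vortex edge with $i(u)\le i(v)$, then $u\in X_{u_i}$ whenever $v\in B_i$.

Cap the vortices. Then add vertices and edges to obtain a loopless triangulation $\Delta$ of the surface, of polynomial size, keeping all faces that are already triangular discs. We call its edges *sides* and its faces *triangles*. The *scope* $X_s$ of a side or triangle $s$ is the union of the sets $X_u$ over its vertices.

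Let $\Pi$ consist of $K_\tau$, the apices, $\beta_\tau\cap\{o_1,o_2\}$, and the sets $X_u$ for the corners $u$ of those triangular faces of $G_0$ that contain a vortex disc. This set has bounded size.

The *centres* are the new vertices of the caps and the vertices of $\Pi$ in $\Delta$. If there are none, choose one vertex as a centre. A vertex is *marked* if it is a centre or is adjacent to one in $\Delta$. A side or triangle is *rigid* if it has a marked vertex, and *soft* otherwise. Let $R$ be the union of the scopes of the rigid triangles.

**Proposition 7:** Each item can be assigned to a triangle $c$ so that its support lies in $X_c\cup\Pi$. Vertex items in $R\cup\Pi$ are assigned to rigid triangles. If $c$ is soft, the support contains only corners of $c$ and possibly the major apex.

**Proof.** Assign an item with support in $\Pi$ to any rigid triangle. Assign any other vertex item in $R$ to a rigid triangle whose scope contains it.

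For a remaining item, let $Q$ be its support without the apices. Scan the vortex vertices of $Q$ by nonincreasing $i(v)$, and keep a vertex if no vortex edge joins it to one already kept. Keep all vertices of $Q$ outside the vortices as well. Any two kept vertices are adjacent in $G_0$.

If a kept vertex lies outside $G_0$, it is the only one, and $Q$ lies in some $X_{u_i}$. Otherwise the kept vertices form a clique of $G_0$ of size at most three, and their sets $X_u$ cover $Q$. This clique lies on a triangle of $\Delta$, unless it bounds a face containing a vortex disc. In that case the support would lie in $\Pi$.

Finally, the corners of a soft triangle lie in no vortex, so any apex adjacent to them is major. ■

For a soft triangle $c$, call the vertices of the sets $I_\nu$, for the children $\nu$ assigned to $c$, its *inner vertices*. Let $J_c$ be the subgraph of $G$ formed by the corners, the inner vertices, the edges assigned to $c$ and the edges at inner vertices, together with their ends. We now define a vertex $o$ and a label $a\in T$.

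- *The vertex $o_1$ is not a major apex.* By (1) and Proposition 7, no $J_c$ contains a terminal. Once the labels on $\Pi$ are fixed, let $o$ be the major apex and $a$ its label. If there is no major apex, or its label is $*$, discard its edges from the $J_c$, since they cost nothing. Then let $o$ be an isolated vertex with an arbitrary label $a$.
- *The vertex $o_1$ is the major apex.* A vertex of $Z$ in $G_0$ lies in $K_\tau$ or is adjacent to $o_2$ in the piece, so it is marked. Together with (1), this shows that no $J_c$ meets $Z$. Fix $a\in T$, and at each $v\in V\cup T$ exchange the names of the labels $\ell(v)$ and $a$. The same exchange is made at both ends of an edge of $J_c$, so the rule for deleting that edge is unchanged. All terminals now have label $a$, and in the $J_c$ we identify them into one vertex $o$.

In both cases, $J_c$ consists of corners, inner vertices and $o$, and only $o$ has a prescribed label. The renaming is used only inside the system for $\tau$, and is undone in Section 4.3.

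### 4.2 The system for one piece

Fix labels $\pi$ on $\Pi$. A *tile* on a side or triangle $s$ is a map $\lambda:X_s\to T\cup\{*\}$ that agrees with $\pi$. It is *quiet* if $s$ is soft and $\lambda$ is constant with value in $T$, and *active* otherwise. There are polynomially many tiles.

Number the terminals $1,\dots,k$. Put $\theta(*)=(0,0)$, $\theta(a)=(1,a)$ and $\theta(t)=(0,t)$ for $t\ne a$. Take a variable $y_{c\lambda}$ for each active tile on a triangle, and vectors $\psi_v,\xi_c\in\mathbb R^2$. With all sums over active tiles, consider

$$\sum_{\lambda\text{ extends }\mu}y_{c\lambda}=\sum_{\lambda\text{ extends }\mu}y_{c'\lambda}\qquad\text{for each active tile }\mu\text{ on a side between }c\text{ and }c',\tag{2}$$

$$\psi_v=\xi_c+\sum_\lambda y_{c\lambda}\,\theta(\lambda(v))\qquad\text{for each corner }v\text{ of each triangle }c,\tag{3}$$

$$\sum_\lambda y_{c\lambda}=1,\quad \xi_c=0\qquad\text{for each rigid triangle }c.\tag{4}$$

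The active tiles of a labelling $\sigma$ give a solution with $\psi_v=\theta(\sigma(v))$. Other integer solutions may put several tiles on one soft triangle.

**Proposition 8:** Given (2), the existence of $\psi,\xi$ satisfying (3) and (4) is equivalent to a system $Ly=\eta$ with a bounded number of rows and polynomially bounded integer coefficients. Moreover, $\psi$ and $\xi$ are then linear functions of $y$ with integer coefficients.

**Proof.** For a side $uv$ of $c$, equation (3) prescribes
$$\psi_v-\psi_u=\sum_\lambda y_{c\lambda}\big(\theta(\lambda(v))-\theta(\lambda(u))\big).$$
Tiles that are quiet on this side contribute zero, so by (2) both incident triangles prescribe the same difference. The differences sum to zero around each triangle. Hence $\psi$ exists if and only if they sum to zero on cycles generating the first homology group of the surface. A bounded number of simple cycles suffices. Summing along a spanning tree then gives $\psi$ up to an additive constant.

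All tiles on a side at a marked vertex are active. By (2) and (3), the triangles around that vertex have the same values of $\sum_\lambda y_{c\lambda}$ and of $\xi_c$. It therefore suffices to impose (4) on one triangle at each centre. The first of these fixes the additive constant. ■

Write (2) as $\partial y=0$. Let $n_\Delta$ be the number of triangles, and let $\omega\ge3$ be a bounded number, to be fixed in Proposition 10. Define *narrow* vectors recursively:

- Every unit vector is narrow.
- A sum $y$ of two narrow vectors is narrow if $\|y\|_1\le n_\Delta$ and $\|\partial y\|_1\le\omega$.

Let $\mathcal Y$ be the set of narrow vectors with $\partial y=0$ and $Ly=\eta$.

**Proposition 9:** The polytope $\operatorname{conv}\mathcal Y$ has an extended formulation of polynomial size.

**Proof.** We use the method of [19]. The *state* of $y$ is $(\|y\|_1,\partial y,Ly)$. Allow all integer triples whose first entry is between 1 and $n_\Delta$, whose second has 1-norm at most $\omega$, and whose third has entries at most $n_\Delta\max|L_{ij}|$ in absolute value. There are polynomially many.

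A *rule* produces a state either from a unit vector with that state, or from two states with that sum. The states $(j,0,\eta)$ are *final*. The sums of the unit vectors in derivations of final states are exactly the members of $\mathcal Y$.

Take a nonnegative variable for each rule and each final state. The variables of the unit-vector rules are the $y_{c\lambda}$. Require the final variables to sum to 1. Require also that the amount of each state produced equals the amount used by rules, with multiplicity, plus its final variable if it has one.

Every derivation gives a solution. Conversely, given a solution, choose a final state at random and expand each occurring state by a random rule, always with probabilities proportional to the variables. By downward induction on the first entry of the state, the expected number of uses of each rule equals its variable. So $y\in\operatorname{conv}\mathcal Y$. ■

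Fix a label $b\in T\setminus\{a\}$. On each soft triangle, add variables for the two constant tiles $a$ and $b$, subject to

$$y_{ca}=(\xi_c)_1\ge0,\qquad y_{cb}=1-y_{ca}-\sum_{\lambda\text{ active}}y_{c\lambda}\ge0.\tag{5}$$

Let $Y_{\tau\pi}$ be the polytope defined by $\operatorname{conv}\mathcal Y$ and (5). Individual members of $\mathcal Y$ may violate the inequalities in (5). Only their average must satisfy them.

### 4.3 The complete system

For each $\tau$ and $\pi$, take $\alpha_{\tau\pi}\ge0$ and $y^{\tau\pi}\in\alpha_{\tau\pi}Y_{\tau\pi}$. This condition is linear, since it amounts to multiplying the constant terms above by $\alpha_{\tau\pi}$.

In (7) and (8), $c$ is the triangle to which the item is assigned. The right-hand sums run over the pairs $(\pi,\lambda)$ for which $y^{\tau\pi}_{c\lambda}$ is a variable.

$$\sum_\pi\alpha_{\tau\pi}=1\qquad\text{for the root }\tau,\tag{6}$$

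$$\sum_{\pi'\text{ extends }\rho}\alpha_{\nu\pi'}=\sum_{\pi\cup\lambda\text{ extends }\rho}y^{\tau\pi}_{c\lambda}\qquad\text{for each child }\nu\text{ of }\tau\text{ and all labels }\rho\text{ on }K_\nu,\tag{7}$$

$$x_\iota\ge\sum_{\pi\cup\lambda\text{ deletes }\iota}y^{\tau\pi}_{c\lambda}\qquad\text{for each item }\iota\in V\cup E\text{ of }\tau.\tag{8}$$

This system has polynomial size and does not depend on the weights.

## 5 POLYHEDRAL ANALYSIS

Fix $w\ge0$, a node $\tau$ and labels $\pi$. Let $f_c(\lambda)$ be the total cost of the items assigned to $c$ under $\pi\cup\lambda$, and write $fy=\sum f_c(\lambda)y_{c\lambda}$. Let $\operatorname{opt}$ be the least total cost of the items over all labellings extending $\pi$. We prove that $\min\{fy:y\in Y_{\tau\pi}\}=\operatorname{opt}$.

### 5.1 Optimal labellings

**Proposition 10:** For a suitable bounded $\omega$, some $y\in Y_{\tau\pi}$ has $fy=\operatorname{opt}$.

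**Proof.** Take an optimal labelling $\sigma$ with as many vertices of $\Delta$ labelled $a$ as possible. It has two properties.

- For $t\in T\setminus\{a\}$, every component $C$ of the subgraph of $\Delta$ induced by label $t$ meets $R$. Otherwise all triangles meeting $C$ are soft, and we can change $t$ to $a$ throughout their graphs $J_c$ without increasing the cost.
- Every vertex $v\notin R$ of $\Delta$ with label $*$ has a neighbour in $\Delta$ with a label outside $\{a,*\}$. Otherwise we can give label $a$ to $v$ and to the inner vertices of all triangles at $v$ without increasing the cost.

Call a side or triangle active or quiet according to its tile under $\sigma$. In the barycentric subdivision of $\Delta$, contract every quiet side, with its two ends, to one vertex. The Euler genus stays bounded, and the active sides and triangles remain distinct vertices.

A side with an end outside $R$ is soft. By the first property, every vertex of $\Delta$ with a label outside $\{a,*\}$ therefore lies in $R$ or has been identified with a vertex of $R$. Every active triangle has a corner in $R$ or a corner not labelled $a$. Every vertex of $\Delta$ in $R$ is within distance 2 of a centre in $\Delta$.

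With the second property, it follows that all active triangles and sides are within distance 8 of the centres in the contracted graph. By Theorem C, their incidence graph has bounded treewidth.

Take a rooted binary tree decomposition of this incidence graph with bags of bounded size $j$. We may assume that each active triangle has its own leaf, whose bag contains it. Consider the triangles whose leaves lie below a given tree edge. If an active side has exactly one of its two triangles among them, then the side or one of those two triangles belongs to the adhesion set. There are thus at most $3j$ such sides.

Adding the active tiles along this tree shows that their incidence vector is narrow for $\omega=3j$. So it lies in $\mathcal Y$. Equations (5) put the tile $a$ on the quiet triangles labelled $a$, and the tile $b$ on the other quiet triangles. In $J_c$ all labels of $T\setminus\{a\}$ are interchangeable, so the cost is unchanged. ■

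### 5.2 Rounding

Let $J$ be the union of the graphs $J_c$, together with $o$ and $R$. The weights of $o$ and of the vertices of $R$ are not counted in $J$. For labels $\rho$ on $R$, let $\Phi(\rho)$ be the least cost in $J$ of a labelling that extends $\rho$ and gives label $a$ to $o$.

Take a maximum flow from $o$ to $R$ in $J$, with capacities $w$ on the edges and on the vertices outside $R\cup\{o\}$. Decompose it into paths, each meeting $R$ only at its end. Let $w'$ be obtained from $w$ by lowering the weight of each edge at $o$ to the flow through it.

**Proposition 11:** For every $\rho$, replacing $w$ by $w'$ does not change $\Phi(\rho)$.

**Proof.** View a path as the sequence of its vertices and edges. Let $C$ be a minimum cut between $o$ and $R$, and let $A$ be the set of elements reachable from $o$ while avoiding $C$. The cut is saturated and meets each flow path once. In particular $w'=w$ outside $A$.

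Let $S$ be the set deleted by a labelling that is optimal for $w'$. Let $C'$ consist of those elements of $C$ that every path from $o$ reaches only after meeting $S$. A flow path through $C'$ meets $S\cap A$, so $w(C')\le w'(S\cap A)$. Hence $S'=(S\setminus A)\cup C'$ satisfies $w(S')\le w'(S)$.

Consider a path that avoids $S'$ and has both ends in $R\cup\{o\}$. If it avoids $A$, it avoids $S$, and its ends have the same label. Otherwise, follow it from an end in $R$. The element just before it first enters $A$ lies in $C\setminus(C'\cup S)$. So that end is joined to $o$ by a path avoiding $S$, and it has label $a$. Both ends again have the same label.

Thus the prescribed labels agree on each component of $J-S'$, which gives $\Phi(\rho)\le w(S')\le w'(S)$. The reverse inequality follows from $w'\le w$. ■

In the next statement, $h(v)$ stands for the number of times $v$ is covered by label $a$, and $m$ counts deletions.

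**Proposition 12:** Let $h,p$ be integer functions on the vertices of $J-o$, and let $m$ be a nonnegative integer function on its vertices and edges. Put $\bar h(v)=h(v)+m(v)$. Suppose that:

- for $v\in R$, we have $(h(v),p(v))=\theta(\rho(v))$, and $m(v)$ is 1 if $\rho(v)=*$ and 0 otherwise;
- for each edge $e=uv$, in both directions, $h(u)\le\bar h(v)+m(e)$;
- for each edge $e=uv$ with $m(u)=m(v)=m(e)=0$, we have $p(u)=p(v)$.

Then
$$\sum_{v\notin R\cup\{o\}}w_vm(v)+\sum_{e\not\ni o}w_em(e)+\sum_{e=ov}w'_e\big(1-\bar h(v)\big)\ \ge\ \Phi(\rho).\tag{9}$$

**Proof.** Define $\sigma(v)=a$ if $h(v)\ge1$, and $\sigma(v)=*$ if $h(v)\le0$ and $m(v)\ge1$. In the remaining case put $\sigma(v)=p(v)$ if $1\le p(v)\le k$, and $\sigma(v)=a$ otherwise. This labelling extends $\rho$.

A *level* is an integer $i\ge2$. A vertex $v$ *crosses* level $i$ if $h(v)<i\le\bar h(v)$. An edge $uv$ crosses it if $\bar h(v)<i\le h(u)$ in one of its directions. Let $\gamma(\iota)$ be the number of levels crossed by a vertex or edge $\iota$ of $J-o$. Then $\gamma(\iota)\le m(\iota)$. We check that the inequality is strict when $\sigma$ deletes $\iota$.

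- A deleted vertex has $h(v)\le0$ and $m(v)\ge1$, so $\gamma(v)\le m(v)-1$.
- A deleted edge $e=uv$ has an end $v$ with $h(v)\le0$ and $m(v)=0$. If $h(u)\ge1$, then $m(e)\ge h(u)=\gamma(e)+1$. Otherwise $m(u)=0$ and $p(u)\ne p(v)$, so $m(e)\ge1$ while $\gamma(e)=0$.

An edge $ov$ is deleted only if $\bar h(v)\le0$. Its deletion indicator is therefore at most $1-\bar h(v)+\max(\bar h(v)-1,0)$. Consequently the $w'$-cost of $\sigma$ is at most the left side of (9) plus
$$\sum_{e=ov}w'_e\max(\bar h(v)-1,0)-\sum_\iota w_\iota\gamma(\iota).\tag{10}$$

Consider a flow path $o,v_1,\dots,v_j$ and a level $i\le\bar h(v_1)$. Since $\bar h(v_j)\le1$, there is a last vertex with $\bar h\ge i$, and it is not $v_j$. Either this vertex or the next edge crosses level $i$. So the sum of $\gamma$ along the path is at least $\max(\bar h(v_1)-1,0)$.

Summing over the flow paths and using the capacities shows that (10) is at most zero. Proposition 11 completes the proof. ■

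### 5.3 Exactness

**Proposition 13:** Every $y\in Y_{\tau\pi}$ satisfies $fy\ge\operatorname{opt}$.

**Proof.** Extend each active tile $\lambda$ on a soft triangle $c$ optimally to the inner vertices, and let $f'_c(\lambda)$ be the cost of this extension under $w'$. Put $f'_c(a)=0$. Let $f'_c(b)$ be the $w'$-weight of the edges of $J_c$ at $o$. On rigid triangles put $f'_c=f_c$.

We have $f'\le f$. For the tile $b$, this holds because a flow path starting in $J_c$ stays there until it reaches a corner. When all corners have label $b$, this initial part contains a deleted edge or inner vertex. Since $y\ge0$ by (5), we obtain $fy\ge f'y$.

The vector $y$ is a convex combination of members of $\mathcal Y$, each completed by the equations in (5). It suffices to prove $f'y\ge\operatorname{opt}$ for one such integer vector, where $y_{ca}$ and $y_{cb}$ may now be negative.

By (4), each rigid triangle carries exactly one tile. These tiles agree at common corners, by (3) and the injectivity of $\theta$. By (2), they agree on $X_u$ around each boundary vertex $u$. Consecutive boundary vertices share a triangle, and each vortex vertex occurs in an interval of the $X_{u_i}$. So the tiles define a single labelling $\rho$ of $R$.

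For a corner or inner vertex $v$ of a soft triangle $c$, put
$$(h(v),p(v))=\xi_c+\sum_{\lambda\text{ active}}y_{c\lambda}\,\theta(\lambda(v)).$$
For a vertex or edge $\iota$ of $J_c-o$, let $m(\iota)$ be the sum of $y_{c\lambda}$ over the active tiles that delete $\iota$. At a corner, these values do not depend on $c$, by (3) for $h,p$ and by (2) for $m$. At corners in $R$ they are the values required in Proposition 12, and we use the required values on the rest of $R$ too.

If a tile gives label $a$ to $u$, then for an edge $e=uv$ it gives label $a$ to $v$, deletes $v$, or deletes $e$. Summing over the tiles gives $h(u)\le\bar h(v)+m(e)$. If $m(u)=m(v)=m(e)=0$, every tile in use gives $u$ and $v$ the same label, so $p(u)=p(v)$.

For an edge $ov$ of $J_c$, equations (5) give
$$1-\bar h(v)=y_{cb}+\sum_{\lambda\text{ active},\ \lambda(v)\notin\{a,*\}}y_{c\lambda}.$$
Thus the soft triangles contribute exactly the left side of (9) to $f'y$, which is at least $\Phi(\rho)$. The rigid triangles contribute the cost of their items under $\pi\cup\rho$. The total is at least $\operatorname{opt}$. ■

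**Theorem 3:** If $(G,T)$ is reduced and has no $O^1_q$ or $O^2_q$ minor, the system of Section 4.3 projects onto $D(G,T)$.

**Proof.** Fix $w\ge0$. For a node $\tau$, prescribe nonnegative values $d_\rho=\sum_{\pi\text{ extends }\rho}\alpha_{\tau\pi}$ for all labels $\rho$ on $K_\tau$. We claim that the least contribution to $wx$ of the items at or below $\tau$ is $\sum_\rho d_\rho\operatorname{opt}_\tau(\rho)$.

We argue upwards from the leaves. By (7), (8) and the claim for the children, minimizing over their variables leaves the objective $fy^{\tau\pi}$ for each $\pi$. By Propositions 10 and 13, its minimum is $\alpha_{\tau\pi}$ times the least cost of an extension of $\pi$. Putting the mass $d_\rho$ on a best $\pi$ extending $\rho$ proves the claim.

At the root, the claim says that the projection and $D(G,T)$ have the same minimum for every $w\ge0$. Both are polyhedra in the nonnegative orthant that are closed under increasing coordinates. Hence they are equal. ■

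## 6 ALGORITHM AND CONSEQUENCES

**Proof of Theorem 1(i).** The class omits $O^1_q$ and $O^2_q$ for some $q$. Proposition 2 and Theorem 3 give a formulation of polynomial size for $D(G,T)$, and hence for $P(G,T)$ and $M(G,T)$.

The decompositions of Theorems A and B can be computed in polynomial time. To test whether $t$ dominates $\tau$, guess a vertex of $\beta_\tau$ and a vertex of $N(t)$ for each of the $g^2$ branch sets. Then apply the polynomial algorithm for rooted minors of fixed size [22]. All other steps are explicit. ■

In particular, linear programming solves both weighted problems in polynomial time on these classes.

**Corollary 1:** Let $\mathcal G$ be a minor-closed class of graphs, and fix $k\ge3$. The polytopes $P(G,T)$ with $G\in\mathcal G$ and $|T|\le k$ have polynomial extension complexity if and only if $\mathcal G$ omits a graph that becomes planar after deleting at most two vertices. With no bound on $|T|$, this holds if and only if $\mathcal G$ omits a planar graph.

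**Proof.** Apply Theorem 1 to the two corresponding classes of terminal graphs. The first omits every planar terminal graph with more than $k$ terminals. ■

**Corollary 2:** Fix a graph $A$ with a vertex $v$ such that $A-v$ is planar. Let $G/T$ denote $G$ with all terminals identified. On the terminal graphs for which $G/T$ has no $A$ minor, $P(G,T)$ and $M(G,T)$ have polynomial extension complexity.

**Proof.** This class is minor-closed. It omits the planar graph $A-v$ with a pendant terminal at each neighbour of $v$ and one isolated terminal. It also omits the triple formed by $A$, with $v$ as a terminal, and two isolated terminals. ■

Corollary 2 applies, with any number of terminals, in each of the following cases, since $G/T$ then has bounded treewidth or bounded genus:

- $G-T$ has bounded treewidth.
- $G$ is embedded in a fixed surface, with $T$ on a fixed number of faces.
- $G-T$ is embedded in a fixed surface, with $N(T)$ on a fixed number of faces.

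The formulations use additional variables and do not list the facets of $P(G,T)$. Their exponents come from graph minor theory, and we make no claim about practical efficiency. The NP-hardness proof for two-apex triples uses exponentially large weights, so it does not settle the unweighted problem on that class.
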